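# Limits to Convergence in Collocation with the Empirical Covariance Function

Claude

*Autonomous unpublished manuscript*

**Summary.** — Let $\hat T_N$ be the collocation approximation to a potential $T$, harmonic outside a sphere, computed from error-free data with the empirical covariance function of $T$ itself. The degree variances of $T$ are assumed positive. Sansò and Tscherning asked whether $\hat T_N$ tends to $T$ in a rotation invariant reproducing kernel Hilbert space $H_K$ containing $T$, and they proved uniform convergence for smoothed data.

We show that for every such space, and every linearly independent sequence of bounded observations of values or derivatives at points, $\hat T_N$ is unbounded in $H_K$ for a dense $G_\delta$ set of potentials.

For point values on the equiangular geographic grids, uniform convergence without smoothing has a half-exponential threshold. Let $\exp_t$ be the fractional iterate of order $t$ of the exponential. The bound $O(1/\exp_t n)$ on the amplitude of degree $n$ guarantees convergence if and only if $t>1/2$. In particular, infinite differentiability is not enough. Apart from the endpoint, the same threshold holds almost surely for independent random nodes whose density is nonconstant and lies between two positive constants.

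## 0. — INTRODUCTION

Collocation with complete data converges when the potential belongs to the Hilbert space of the kernel in use. The empirical covariance function never has this property (Tscherning, 1977). Sansò and Tscherning (1980) therefore placed $T$ in a larger space $H_K$ and asked for strong or weak convergence there. They gave an abstract criterion, and a positive answer when the data are the spherical harmonic coefficients. For general complete data they proved uniform convergence after replacing $T$ by an average of its rotations, with the covariance unchanged. Two questions remain:

(1) Can the harmonic coefficients be replaced by suitably placed measurements at points?

(2) On the grids used in practice, how regular must $T$ be for the smoothing to be unnecessary?

Later work is mainly on the positive side. Krarup (1981) treated a hybrid norm. Sansò and Venuti (2011) obtained convergence results, in the stochastic interpretation, for potentials which continue down to a Bjerhammar sphere. For kernels of Sobolev type and quasi-uniform nodes, interpolation converges outside the space of the kernel (Narcowich, Sun, Ward and Wendland, 2007; Hangelbroek, Narcowich and Ward, 2010; Ehring, Vogel and Haasdonk, 2025).

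For a *fixed* kernel, unbounded interpolation operators yield divergent functions through the Banach–Steinhaus theorem; see Vazquez and Bect (2009). This does not settle our questions, because such a function need not have the given kernel as its covariance. The map $T\mapsto\hat T_N$ is nonlinear, so the function and the kernel must be constructed together. We do this for observations which are prescribed in advance.

Section 2 answers (1) in the negative, for every space $H_K$ and every placement. Section 3 constructs divergent potentials of half-exponential smoothness on the geographic grids, and nearly as smooth ones on a large class of irregular networks. Section 4 shows that the exponent $1/2$ cannot be improved, which answers (2). The constructions use very uneven degree variances, so they do not conflict with the results for Sobolev kernels.

## 1. — THE SETTING OF THE PROBLEM

a) — Let $\mathbb S$ be the unit sphere, with total area normalized to 1, and let $\Omega$ be its exterior. A potential $T=\sum_{n\ge2}T_n$ is identified with its boundary values, $T_n$ being its component of degree $n$. We write $\|\cdot\|_0$ for the norm of $L^2(\mathbb S)$ and $\sigma_n=\|T_n\|_0$. We call $T$ *full* if $\sigma_n>0$ for all $n\ge2$; this is the standing assumption of Sansò and Tscherning.

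Let $\Pi_L$ be the span of the degrees $2,\dots,L$, and let $f_{\le L}$ be the projection of $f$ on $\Pi_L$. The addition theorem gives

$$\|f\|_\infty\le\|f\|_*:=\sum_n\sqrt{2n+1}\,\|f_n\|_0,$$

and $\|f\|_*\le(L+1)\|f\|_0$ when $f$ has degree at most $L$. With $P_n$ the Legendre polynomials, the empirical covariance function of $T$ is

$$C(x,y)=\sum_n\sigma_n^2P_n(x\cdot y),\qquad x,y\in\mathbb S .$$

Given $\rho_n>0$ with $\sum(2n+1)\rho_n^2<\infty$, the space $H_K$ has the norm $\|f\|^2=\sum\rho_n^{-2}\|f_n\|_0^2$ and the scalar product $\langle\,,\rangle$. The covariance acts on $H_K$ as the operator $C$ which multiplies degree $n$ by

$$c_n=\|T_n\|^2/(2n+1).\tag{1.1}$$

Observations are represented by linearly independent elements $K_1,K_2,\dots$ of $H_K$. We put $F_N=\operatorname{span}(K_1,\dots,K_N)$. The collocation solution is

$$\hat T_N=S_NT,\qquad S_Nf=\sum_{i,j\le N}CK_i\,\{\langle K_i,CK_j\rangle\}^{-1}\langle K_j,f\rangle,\tag{1.2}$$

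where $\{\cdot\}^{-1}$ denotes the entries of the inverse matrix. We use (1.2) whenever the matrix is invertible, as it is for every full $T$.

Let $H_C$ consist of the $f$ which have components only in degrees with $c_n>0$ and for which

$$\|f\|_C^2=\sum\|f_n\|^2/c_n=\sum(2n+1)\|f_n\|_0^2/\sigma_n^2$$

is finite. On $H_C$ the operator $S_N$ is the orthogonal projection onto $CF_N$. Hence

$$\|S_Nf\|_C=\sup_{0\ne\psi\in F_N}\frac{|\langle f,\psi\rangle|}{\langle C\psi,\psi\rangle^{1/2}}.\tag{1.3}$$

If the data are the values on a finite set $X\subset\mathbb S$, the solution is the combination of the functions $C(\cdot,y)$, $y\in X$, which interpolates $T$ on $X$. It does not depend on the choice of $H_K$.

For fixed observations, the solution depends continuously on $T$ wherever the matrix is invertible. This holds in $H_K$ and, for point values, also from $\|\cdot\|_*$ to $\|\cdot\|_\infty$.

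b) — We measure smoothness with the generalized logarithm of Clenshaw and Olver (1984):

$$\alpha(x)=x\quad(0\le x\le1),\qquad \alpha(x)=1+\alpha(\log x)\quad(x>1).$$

This is an increasing $C^1$ bijection of $[0,\infty)$. For $t>0$ put

$$\exp_t x=\alpha^{-1}(\alpha(x)+t).$$

Then $\exp_s\circ\exp_t=\exp_{s+t}$ and $\exp_1=\exp$. Define

$$\mathcal D_t=\{T\text{ full}:\ \sigma_n=O(1/\exp_t n)\}.$$

From $\alpha'(x)=\alpha'(\log x)/x$ we obtain by induction $x^{-2}\le\alpha'(x)\le x^{-1}$ for $x\ge1$. Taking logarithms twice then shows that, for fixed $k>0$,

$$\alpha(x^k)=\alpha(x)+o(1),\qquad \alpha(\exp x^k)=\alpha(x)+1+o(1)\qquad(x\to\infty).\tag{1.4}$$

Thus $\exp_t$ grows faster than every power, and the members of $\mathcal D_t$ are $C^\infty$ up to the boundary. For $t<1$, the class $\mathcal D_t$ contains every full potential with Gevrey decay $\sigma_n=O(e^{-n^\varepsilon})$.

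For $w=\exp_{1/2}$ we need one finer estimate. We have $\log w(x)=w(\log x)$, and for large $u$

$$w'(u)=\alpha'(u)/\alpha'(w(u))\ge w(u)/u^2\ge8u .$$

Integration from $\log L$ to $\log 2L$ gives

$$w(2L)\ge L^5w(L)\qquad\text{for large }L.\tag{1.5}$$

## 2. — DIVERGENCE IN $H_K$ FOR EVERY SEQUENCE OF POINT OBSERVATIONS

The *spectrum* of $\varphi\in H_K$, or of the functional it represents, is the set $\{n:\varphi_n\ne0\}$. A set of degrees is *lacunary* if the number of its elements in $[p,2p]$ is bounded independently of $p$. We consider the following condition.

**(A)** For every $d$, some finite combination of the $K_i$ has a spectrum which lies above $d$ and is not lacunary.

By a *point observation* we mean a finite combination of values and partial derivatives at points of $\bar\Omega$ which is bounded on $H_K$. Gravity anomalies, deflections of the vertical and gravity gradients, at any height, are examples whenever they are bounded on $H_K$.

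**Lemma 1** — *Every linearly independent infinite sequence of point observations satisfies* (A).

If $N>\dim\Pi_d$, a nonzero combination $\ell$ of the first $N$ observations annihilates $\Pi_d$. It suffices to show that the spectrum of $\ell$ has bounded gaps.

The functions
$$h_{n,\xi}(x)=(\xi\cdot x)^n/|x|^{2n+1},\qquad \xi\in\mathbb C^3,\quad \xi\cdot\xi=0,$$
span the complex exterior harmonics of degree $n$. Hence $\ell(h_{n,\xi})\neq0$ for some $n\ge2$ and some $\xi$. Moving $\xi$ slightly on the cone $\xi\cdot\xi=0$, we may suppose that $\xi\cdot x\ne0$ at the finitely many points involved in $\ell$.

As a function of $n$, the number $\ell(h_{n,\xi})$ then has the form $\sum p_i(n)z_i^n$, with polynomials $p_i$ and $z_i\ne0$. It satisfies a linear recurrence, of some order $r$, which can be run in both directions. Since it is not identically zero, it cannot vanish at $r$ consecutive degrees, q.e.d.

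**Theorem (2.I):** *Under* (A), *the full potentials with $\sup_N\|\hat T_N\|=\infty$ form a dense $G_\delta$ subset of $H_K$. For them $\hat T_N$ does not converge even weakly. The same holds if $N$ is restricted to any infinite set.*

Fix $U\in\Pi_d$ with $U_2,\dots,U_d\ne0$, a number $\varepsilon>0$ and an integer $m\ge1$. For every sufficiently large $N$ we shall find $W$ such that (1.2) is defined for $T=U+W$ and

$$\|W\|\le3\varepsilon,\qquad\|\hat T_N\|\ge\varepsilon\sqrt m/4.\tag{2.1}$$

The idea is to find $m+1$ degrees which the data can hardly distinguish. Collocation will assign to one of them half of the joint signal of the other $m$.

a) — *Choice of the covariance.* Let $F=F_N$ contain the combination supplied by (A). Put $F^0=\{\psi\in F:\psi_{\le d}=0\}$, and split $\psi\in F$ orthogonally as $\psi'+\psi''$ with $\psi'\in F^0$. Define $c_2,\dots,c_d$ from $U$ by (1.1). Since $F$ has finite dimension, there are $\kappa>0$ and $D>d$ such that

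$$\sum_{i\le d}c_i\|\psi_i\|^2\ge\kappa^2\|\psi''\|^2,\qquad\|\psi_{\le D}\|\ge\tfrac12\|\psi\|\qquad(\psi\in F).$$

Let $k_j\le1$ be the norm of the map $\psi\mapsto\psi_j$ on $F^0$. If $k_j>0$, take a pair of leading singular vectors of this map. These are unit vectors $\varphi^j\in F^0$ and $e_j$, the latter of degree $j$, with

$$(\varphi^j)_j=k_je_j,\qquad\langle e_j,\psi\rangle=k_j\langle\varphi^j,\psi\rangle\quad(\psi\in F^0).\tag{2.2}$$

Put $\eta=1/100$, and cover the unit sphere of $F^0$ by finitely many sets of diameter at most $\eta$. The set $\{j:k_j>0\}$ is not lacunary. So, for arbitrarily large $p>D$, it has $m+1$ elements in $[p,2p]$ whose vectors $\varphi^j$ are within $\eta$ of each other. Let $n$ be one of these degrees with the least $k_j$, and let $J$ be the set of the others. Define

$$c_n=\frac{\varepsilon^2}n,\qquad\delta=k_n\sqrt{c_n},\qquad c_j=\frac{\delta^2}{mk_j^2}\quad(j\in J),\qquad c_i=\eta\delta^2\quad(d<i\le D).$$

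Set all the remaining coefficients equal to zero. Note that $c_j\le c_n/m$ for $j\in J$, and that $\delta^2\le c_n\to0$ as $p\to\infty$. For large $p$ the resulting operator $C$ therefore satisfies

$$\langle C\psi,\psi\rangle^{1/2}\ge\max\left(\kappa\|\psi''\|,\ \tfrac12\sqrt\eta\,\delta\|\psi\|\right)\qquad(\psi\in F).\tag{2.3}$$

In particular $S=S_N$ is defined.

b) — *Transfer between degrees.* Put

$$g=\sum_{j\in J}c_jk_je_j,\qquad h=c_nk_ne_n .$$

Then $\|g\|_C=\|h\|_C=\delta$ and $\|g\|,\|h\|\le\delta\sqrt{c_n}$.

The function $C\varphi^n-g-h$ has the component $c_j(\varphi^n-\varphi^j)_j$ in each degree $j\in J$. Its only other components lie in the degrees $d<i\le D$. Its $C$-norm is thus at most $\delta(\eta+\sqrt\eta)$. Since $C\varphi^n$ belongs to the range of the orthogonal projection $S$,

$$\|S(g+h)-(g+h)\|_C\le\delta(\eta+\sqrt\eta).$$

On the other hand, (2.2) gives for $\psi\in F$

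$$|\langle g-h,\psi\rangle|\le\delta^2\eta\|\psi'\|+2\delta\sqrt{c_n}\,\|\psi''\|.$$

By (1.3) and (2.3) it follows that $\|S(g-h)\|_C\le\delta(2\sqrt\eta+2\sqrt{c_n}/\kappa)$. Adding the two estimates we get, for large $p$,

$$\left\|Sg-\tfrac12(g+h)\right\|_C\le\tfrac\delta2\left(\eta+3\sqrt\eta+2\sqrt{c_n}/\kappa\right)\le\tfrac\delta4 .$$

The component of $Sg$ of degree $n$ therefore has $C$-norm at least $\delta/4$. Consequently

$$\|Sg\|\ge\delta\sqrt{c_n}/4.\tag{2.4}$$

c) — *A potential with this covariance.* Let $f=\sqrt{mn}\,g/\delta$. By (2.4), $\|Sf\|\ge\varepsilon\sqrt m/4$. Moreover $\|f_j\|^2=nc_j\le(2j+1)c_j$ for $j\in J$. Thus $f$ belongs to the finite product of balls

$$\{W:\ W_{\le d}=0,\quad\|W_i\|^2\le(2i+1)c_i\ \text{ for } i>d\}.$$

The convex function $\|SW\|$ attains its maximum on this set at a point $W$ where all the inequalities are equalities. Changing the sign of $W$ if necessary, we have $\|S(U+W)\|\ge\|SW\|$.

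By (1.1), the covariance operator of $U+W$ is exactly $C$. Finally,

$$\|W\|^2\le\big(6n+2+(D+1)^2\big)c_n\le9\varepsilon^2$$

for large $p$. This proves (2.1).

d) — For each integer $R$, consider the set of $T$ for which some $\hat T_N$ is defined and has norm greater than $R$. It is open by continuity. It is dense by (2.1), because the admissible $U$ are dense and $m$ is arbitrary. The full potentials also form a dense $G_\delta$. Baire's theorem completes the proof, q.e.d.

The notion of lacunarity used in (A) is the right one, as the next statement shows.

**Theorem (2.II):** *Let $\Gamma=\{n_1<n_2<\dots\}$ be an infinite set of degrees. Observe one functional with spectrum $\Gamma$, followed by all harmonic coefficients in order of increasing degree. The first functional can be chosen so that $\hat T_N\to T$ in $H_K$ for every full $T$ if and only if $\Gamma$ is lacunary.*

If $\Gamma$ is not lacunary, (A) holds: subtract from the first functional its components of degree at most $d$.

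If $\Gamma$ is lacunary, take $K_1=\sum2^{-k}v_{n_k,0}$, where $v_{nm}$ are the spherical harmonics normalized in $H_K$. Then $F_N$ is spanned by the observed $v_{nm}$ and an unobserved tail $\psi=\sum_{k\ge r}2^{-k}v_{n_k,0}$, where $r\to\infty$ with $N$. Hence $\hat T_N$ is a partial sum of $T$ plus the term $C\psi\,\langle\psi,T\rangle/\langle C\psi,\psi\rangle$.

Write $t_k=\|T_{n_k}\|$. The coefficient of $v_{n_k,0}$ in this last term has modulus at most

$$\sum_{l\ge r}\frac{2^{-k-l}c_{n_k}t_l}{\sum_{i\ge r}4^{-i}c_{n_i}}\le\sum_{l\ge k}2^{k-l}t_l+\frac{t_k}2\sum_{l<k}\sqrt{\frac{2n_l+1}{2n_k+1}} .$$

Here the denominator was bounded below by $4^{-k}c_{n_k}$ for $l\ge k$, and by $2^{1-k-l}\sqrt{c_{n_k}c_{n_l}}$ for $l<k$. The last sum is bounded because $\Gamma$ is lacunary. By Young's inequality the extra term has norm $O\big((\sum_{k\ge r}t_k^2)^{1/2}\big)$, which tends to zero, q.e.d.

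REMARK 1 — Lemma 1 of Sansò and Tscherning gives convergence for every full $T$ when the data are the harmonic coefficients. By Theorem (2.II), adding a single point value to these data destroys that conclusion.

## 3. — SMOOTH POTENTIALS FOR WHICH COLLOCATION DIVERGES IN THE MEAN

From now on the data are point values on $\mathbb S$, and $\hat T_N$ is the solution on the $N$-th network. Let $A:\Pi_L\to\mathbb R^X$ be restriction to $X$, the two spaces carrying $\|\cdot\|_0$ and the Euclidean norm. We denote the least *positive* singular value of $A$ by $s(X,L)$.

The basic fact is that a narrow peak of mean square size about $s(X,L)$ can produce a large error, however small $s(X,L)$ may be.

**Lemma 2** — *Let $X$ consist of $\nu$ points at mutual Euclidean distances at least $q$. Let $U\in\Pi_L$ satisfy $0<a^2\le\|U_n\|_0^2/(2n+1)\le1$ for $2\le n\le L$, and let $M\ge\max(2L+1,16\nu/q^2)$ be an integer. There is a $W$ with spectrum $\{L+1,\dots,M\}$ such that the collocation solution $\hat T$ for $T=U+W$ on $X$ is defined and*

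$$\|W\|_0\le\sqrt2\,s(X,L),\qquad\|\hat T_{\le L}\|_0\ge\frac{aM}{4\sqrt\nu}-(L+1).$$

Put $Z=\sum_{L<n\le M}(2n+1)P_n$ and $z=Z(1)\ge\frac34(M+1)^2$. The Christoffel–Darboux identity

$$\sum_{n=0}^M(2n+1)P_n(u)=(M+1)\frac{P_M(u)-P_{M+1}(u)}{1-u}$$

gives $|Z(x\cdot y)|/z\le8/(Mq^2)\le1/(2\nu)$ for distinct nodes. Hence the matrix $G=\{Z(x\cdot y)/z\}_{x,y\in X}$ satisfies $G\ge I/2$.

The covariance matrix of $U$ on $X$ is $B=ADA^*$, where $D$ multiplies degree $n$ by $\|U_n\|_0^2/(2n+1)$. We have $B\le AA^*$, and the two matrices have the same null space. Let $\beta^2$ be the least positive eigenvalue of the problem

$$Bv=\beta^2Gv,\qquad v^{\mathsf T}Gv=1 .$$

The minimax principle gives $\beta\le\sqrt2\,s(X,L)$. Also $\sum_y|v_y|\le\sqrt{2\nu}$.

For $y\in X$ put $W^y(x)=\beta z^{-1/2}Z(x\cdot y)$. Each $W^y$ has norm $\beta$ and degree variances $\beta^2(2n+1)/z$. All the potentials $U+W^y$ therefore have the same covariance function. Its matrix on $X$ is $B+\beta^2G>0$, and they share one interpolation operator $S$.

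The function $f=\sum v_yW^y$ has the data vector $\beta\sqrt z\,Gv$, and

$$(B+\beta^2G)^{-1}\beta\sqrt z\,Gv=\frac{\sqrt z}{2\beta}\,v .$$

Since $D^2\ge a^2D$, it follows that

$$\|(Sf)_{\le L}\|_0=\frac{\sqrt z}{2\beta}\|DA^*v\|_0\ge\frac{a\sqrt z}{2\beta}(v^{\mathsf T}Bv)^{1/2}=\frac{a\sqrt z}2 .$$

So for some $y$ we have $\|(SW^y)_{\le L}\|_0\ge a\sqrt z/(2\sqrt{2\nu})\ge aM/(4\sqrt\nu)$. Finally, $D\le I$ gives

$$\|(SU)_{\le L}\|_0\le\|SU\|_C\le\|U\|_C\le L+1 .$$

We take $W=W^y$, q.e.d.

Suppose we require $\sigma_n\le1/w(n)$. Then $a$ is about $1/w(L)$, so $M$ must be about $w(L)$, and the peak may have size only about $1/w(w(L))$. This double application of $w$ is the origin of the half-exponential. The next lemma makes it precise.

**Lemma 3** — *Let $w\ge1$ be nondecreasing and grow faster than every power. Let $X_N$ be networks and let $L=L_N\to\infty$ and $M=M_N\ge L^4w(L)$ be integers. Suppose that, for large $N$, the network $X_N$ has at most $2L^2$ points, at mutual distances at least $L^{-\kappa}$ with $\kappa$ fixed. Suppose also that*

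$$s(X_N,L)\,w(M)\to0.\tag{3.1}$$

*Then there is a full $T$ with $\sigma_n\le1/w(n)$ such that, for infinitely many $N$,*

$$\|(\hat T_N)_{\le L}\|_0>\frac M{L^3w(L)}\ge L.\tag{3.2}$$

Start with $T^{(0)}=0$ and $d=1$. Suppose that $T^{(k-1)}$ has spectrum $\{2,\dots,d\}$ and obeys the bounds $\sigma_n\le1/w(n)$. Take a large $N$ and put $a=1/((L+1)w(L))$. Form $U$ by adding to $T^{(k-1)}$ any components with

$$\sigma_n=a\sqrt{2n+1}\le1/w(L),\qquad d<n\le L .$$

For large $N$, Lemma 2 applies. By (3.1) it gives $\|W\|_0\le1/w(M)$, so $T^{(k)}=U+W$ again obeys the bounds. It also satisfies (3.2) for this $N$, because

$$\frac{aM}{4\sqrt\nu}\ge\frac L7\cdot\frac M{L^3w(L)}$$

for large $L$. By continuity, (3.2) persists within some $\|\cdot\|_*$-distance $r_k>0$ of $T^{(k)}$.

Furthermore,

$$\|T^{(k)}-T^{(k-1)}\|_*\le\frac{L+1}{w(L)}+\frac{M+1}{w(M)} .$$

We choose $N$ so large that this is less than $2^{-k}\min(1,r_1,\dots,r_{k-1})$. The limit of the $T^{(k)}$ then has all the required properties, q.e.d.

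a) — For $N\ge2$, the *geographic grid* $\mathcal G_N$ consists of the points with colatitude $\theta=\pi j/N$, $0\le j\le N$, and longitude $\phi=\pi k/N$, $0\le k<2N$. It has at most $2N^2$ points, at mutual distances at least $4/N^2$. The grids with $N$ a power of 2 are nested, so they come from a single complete sequence of observations.

**Theorem (3.I):** *Let $N$ run through any infinite set. There is a full potential with $\sigma_n\le1/\exp_{1/2}n$ whose collocation solutions on $\mathcal G_N$ are unbounded in $L^2(\mathbb S)$.*

Take $L=2N$. Let $u$ equal $(-1)^k$ on the parallel $j=1$ and zero on the rest of the grid. Up to a constant factor, $u$ is the restriction of

$$\sin^N\theta\,\cos N\phi\,\prod_{j=2}^{N-1}\left(\cos\theta-\cos\frac{\pi j}N\right)\in\Pi_{2N}.$$

Thus $u$ lies in the range of $A$, and $s(\mathcal G_N,2N)\le\|A^*u\|_0/|u|$.

For $f=\sum_{|m|\le2N}b_m(\theta)e^{im\phi}\in\Pi_{2N}$ we have

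$$u^{\mathsf T}Af=2N\big(b_N(\pi/N)+b_{-N}(\pi/N)\big).$$

The functions $b_{\pm N}$ are trigonometric polynomials of degree at most $2N$. They are bounded by $(2N+1)\|f\|_0$ and vanish to order $N$ at $\theta=0$. Bernstein's inequality for the $N$-th derivative and Taylor's formula now give

$$s(\mathcal G_N,2N)\le4N(2N+1)\frac{(2\pi)^N}{N!}.\tag{3.3}$$

Let $w=\exp_{1/2}$ and $M=\lceil L^4w(L)\rceil$. By (1.5), $w(M)\le w(w(2L))=e^{4N}$ for large $N$. So (3.3) implies (3.1), and Lemma 3 applies, q.e.d.

REMARK 2 — With less smoothness, the divergence reaches every height. Take $w(n)=n^{\sqrt{\log\log n}}$ for large $n$, and $M=\lceil\exp(N(\log N)^{1/3})\rceil$. Then $\log w(M)=o(N\log N)$, so (3.1) holds. The bound (3.2) exceeds every exponential in $N$, while continuation to radius $r$ reduces a component of degree at most $2N$ by a factor of at most $r^{2N+1}$. We obtain one $C^\infty$ potential whose solutions are unbounded in the mean on every concentric sphere of radius $r\ge1$.

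b) — Estimate (3.3) uses the crowding of the grid near the poles. Below the endpoint $t=1/2$, a slight unevenness of the density is enough.

Let $X_N$ be the first $N$ points of a sequence. We say that the sequence is in *general position* if no nonzero polynomial on $\mathbb S$ of degree at most $L$ vanishes on $X_N$ when $(L+1)^2\le N$.

**Theorem (3.II):** *Let the sequence be in general position, and let the mutual distances in $X_N$ be at least $N^{-\kappa}$ for large $N$, with $\kappa$ fixed. Suppose that some cap $V$, of area $|V|$, satisfies*
$$\liminf_N\ \#(X_N\cap V)/N<|V| .$$
*Then for every $0<t<1/2$ there is a $T\in\mathcal D_t$ whose collocation solutions are unbounded in $L^2(\mathbb S)$.*

We use a trace argument in the manner of Landau (1967). Choose coordinates so that $V$ is the cap above the plane $x_3=b$. There are a smaller cap $V'=\{x_3>b'\}$, $b'>b$, and $0<\gamma<1$ such that

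$$\#(X_N\cap V)\le\big((1-\gamma)^2|V'|-2\gamma\big)N$$

for infinitely many $N$. For these $N$ put

$$L=\lfloor\sqrt N\rfloor-1,\qquad r=\lfloor\gamma L\rfloor,\qquad p(x)=\left(\frac{1+x_3}{1+b'}\right)^r .$$

Consider the quadratic form $\int_{V'}f^2$ on all polynomials of degree at most $L-r$. It is bounded by $\|f\|_0^2$ and has trace $|V'|(L-r+1)^2$.

Now require that $f$ vanish on $X_N\cap V$ and that $pf$ have no components of degree 0 or 1. Each linear condition lowers the trace by at most one. For large $N$ the remaining trace is at least $\gamma N$, on a space of dimension at most $N$. Hence some admissible $f$ has $\|f\|_0=1$ and $\int_{V'}f^2\ge\gamma$.

The function $pf\in\Pi_L$ has norm at least $\sqrt\gamma$, since $p\ge1$ on $V'$. On $X_N$ its modulus is at most $(L+1)\big((1+b)/(1+b')\big)^r$. By general position $A$ is injective. Therefore $s(X_N,L)\le e^{-cL}$ for some $c>0$ and infinitely many $N$.

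Take $w=\exp_t$ and $M=\lceil L^4w(L)\rceil$. By (1.4), $\alpha(w(M))=\alpha(L)+2t+o(1)$. Since $2t<1$, we have $w(M)\le e^{\sqrt L}$ for large $L$. Lemma 3 applies, q.e.d.

## 4. — THE EXACT THRESHOLD FOR UNIFORM CONVERGENCE

We now show that the exponent $1/2$ cannot be raised. We treat the grids $X_N=\mathcal G_N$ together with *random networks*, in which $X_N$ consists of the first $N$ of a sequence of independent points whose common density lies between two positive constants.

For a finitely supported measure $\mu$, let $\|\mu\|_1$ be its total variation and put

$$|\mu|_n^2=\iint P_n(y\cdot y')\,d\mu(y)\,d\mu(y') .$$

The addition theorem gives $|\mu|_n\le\|\mu\|_1$ and $|\mu(T_n)|\le\sqrt{2n+1}\,\sigma_n|\mu|_n$.

For $x\in\mathbb S$ we have $\hat T_N(x)=\lambda(T)$, where the measure $\lambda$ on $X_N$ minimizes the mean square error

$$E^2=\sum_n\sigma_n^2|\delta_x-\lambda|_n^2 .$$

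Let $\Lambda_N$ be the supremum of $\|\lambda\|_1$ over all $x$ and all full $T$.

a) — Weighted least squares solutions are bounded independently of the weights (Stewart, 1989; Ben-Tal and Teboulle, 1990). The next lemma adapts this known principle to infinitely many degrees.

**Lemma 4** — *Let $Y$ have $\nu$ points, with $|P_n(y\cdot y')|\le1/(2\nu)$ for distinct $y,y'\in Y$ and all $n>n_0$. Take an orthogonal basis of $\Pi_{n_0}$ consisting of spherical harmonics bounded by $H\ge1$. Let $R$ be the matrix whose rows are their values on $Y$, and suppose that its nonzero minors have modulus at least $\Delta$.*

*Let $\tau_n\ge0$, $n\ge2$, be summable, with infinitely many positive terms. Then the measure $\lambda$ on $Y$ which minimizes $\sum\tau_n|\delta_x-\lambda|_n^2$ satisfies*

$$\|\lambda\|_1\le\sqrt{2\nu}\,\big(2+\nu\cdot\nu!\,H^\nu/\Delta\big).$$

Let $b$ be the vector of values of the basis at $x$. Choose signs $\epsilon_i$ so that $\lambda$ belongs to the polyhedron $\{\xi:\epsilon_i(R\xi-b)_i\ge0\text{ for all }i\}$.

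A polyhedron is the sum of its recession cone and the convex hull of points chosen arbitrarily, one from each minimal face (Schrijver, 1986, Chapter 8). Here a minimal face is the solution set of a subsystem of $R\xi=b$. By Cramer's rule it contains a point whose coordinates are bounded by $\nu!H^\nu/\Delta$. Thus

$$\lambda=\lambda'+v,\qquad\|\lambda'\|_1\le\nu\cdot\nu!\,H^\nu/\Delta,$$

with $\lambda'$ in the polyhedron and $\epsilon_i(Rv)_i\ge0$.

No residual of $\lambda'$ is larger in modulus than the corresponding residual of $\lambda$. Hence $|\delta_x-\lambda'|_n\le|\delta_x-\lambda|_n$ for $2\le n\le n_0$. Since $\lambda$ is the minimizer, $|\delta_x-\lambda|_n\le|\delta_x-\lambda'|_n$ for some $n>n_0$. For that $n$ the matrix $\{P_n(y\cdot y')\}$ is at least $I/2$, and

$$\|\lambda\|_1/\sqrt{2\nu}\le|\lambda|_n\le2+\|\lambda'\|_1,$$

q.e.d.

**Lemma 5** — *For the geographic grids, and almost surely for a random network, $\Lambda_N\le\exp N^{10}$ for all large $N$.*

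We apply Lemma 4 to sets of at most $N^2$ points whose mutual angles $\omega$ satisfy $\sin\omega\ge N^{-2}$. The inequality $|P_n(\cos\omega)|\le(n\sin\omega)^{-1/2}$ (Szegő, 1975, Theorem 7.3.3) allows us to take $n_0=4N^6$.

As a basis we use the nonzero functions among

$$8^nP_n^{(m)}(\cos\theta)\sin^m\theta\cos m\phi,\qquad8^nP_n^{(m)}(\cos\theta)\sin^m\theta\sin m\phi,$$

where $P_n^{(m)}$ is the $m$-th derivative. Since $2^nP_n$ has integer coefficients, these are Laurent polynomials in $e^{i\theta},e^{i\phi}$ with Gaussian integer coefficients and exponents of modulus at most $n_0$. By Markov's inequality they are bounded, for all real $\theta$ and $\phi$, by $H=(8n_0^2)^{n_0}$.

*The grids.* The grid $\mathcal G_N$ is symmetric about the origin. Let $Y$ contain one point of each antipodal pair; it satisfies the condition on the angles. Put $\lambda^\pm(y)=\lambda(y)\pm\lambda(-y)$ on $Y$. The even degrees in $E^2$ involve only $\lambda^+$, and the odd degrees only $\lambda^-$. Lemma 4 therefore applies to each of them.

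Every minor of $R$ is an algebraic integer in the field of the $4N$-th roots of unity. A Galois automorphism changes each entry into a value, up to sign, of the same basis function at other real angles. So all conjugates of the minor are bounded by $\nu!H^\nu$. If the minor is nonzero, the product of its conjugates is a nonzero integer. We may thus take $\Delta=(\nu!H^\nu)^{-4N}$, which gives $\log\Lambda_N=O(N^9\log N)$.

*Random networks.* Take $Y=X_N$. The condition on the angles fails with probability $O(N^{-2})$.

Each minor is a Laurent polynomial over the Gaussian integers in $2N$ variables on the unit circle, with exponents of modulus at most $n_0$. Each variable has a uniformly bounded conditional density given the earlier ones.

Suppose the minor is not identically zero, and factor it in the last variable. This variable is at distance at least $\varepsilon<1$ from all of the at most $2n_0$ roots, except with conditional probability $O(n_0\varepsilon)$. Repeat the argument with the leading coefficient, until a nonzero Gaussian integer is reached. The minor then has modulus at least $\varepsilon^{4Nn_0}$, except with probability $O(Nn_0\varepsilon)$.

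There are $\exp O(N\log N)$ minors. Take $\varepsilon=e^{-N^2}$. By the Borel–Cantelli lemma, almost surely Lemma 4 applies for all large $N$ with $\Delta=\exp(-16N^9)$, q.e.d.

b) — Let $T\in\mathcal D_t$ with $t>1/2$, and put $w=\exp_t$. Since $w$ grows faster than every power,

$$\sum_{n>M}\sqrt{2n+1}\,\sigma_n\le w(M)^{-1/2}\qquad\text{for large }M.\tag{4.1}$$

For large $N$, every point of $\mathbb S$ is within the angle $N^{-1/3}$ of $X_N$. This is clear for the grids. For random networks it holds almost surely: cover $\mathbb S$ by $O(N^{2/3})$ caps of diameter $N^{-1/3}$, each of which is empty with probability at most $\exp(-cN^{1/3})$.

We now use the norming set argument of Jetter, Stöckler and Ward (1999). Put $d=\lfloor N^{1/3}/2\rfloor$. Bernstein's inequality on great circles gives $\|f\|_\infty\le2\max_{X_N}|f|$ for $f\in\Pi_d$. By the Hahn–Banach theorem, some measure on $X_N$ of total variation at most 2 agrees with $\delta_x$ on $\Pi_d$. Comparing the minimizer with this measure and using (4.1), we find $E\le3w(d)^{-1/2}$.

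Split the error $(\delta_x-\lambda)(T)$ at a degree $M$. The Cauchy–Schwarz inequality bounds the lower part by $(M+1)E$, and (4.1) bounds the upper part. Thus

$$\|T-\hat T_N\|_\infty\le3(M+1)\,w(d)^{-1/2}+(1+\Lambda_N)\,w(M)^{-1/2}.\tag{4.2}$$

Choose $M=\lfloor w(d)^{1/4}\rfloor$. The first term of (4.2) tends to zero. By (1.4),

$$\alpha\big(w(M)^{1/4}\big)=\alpha(N)+2t+o(1),\qquad\alpha(\exp N^{10})=\alpha(N)+1+o(1).$$

Since $2t>1$, Lemma 5 gives $\Lambda_N\le w(M)^{1/4}$ for large $N$. The second term therefore tends to zero as well. The maximum principle extends the convergence to $\bar\Omega$.

c) — A random network whose density is not almost everywhere constant satisfies the hypotheses of Theorem (3.II) almost surely. General position holds because the zero set of a nonzero polynomial has area zero. The separation was obtained in the proof of Lemma 5. Some cap has probability smaller than its area, and the law of large numbers applies to that cap.

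Together with Theorem (3.I) and the inclusion $\mathcal D_{1/2}\subset\mathcal D_t$ for $t\le1/2$, this proves the following result.

**Theorem (4.I):** *Let collocation be performed with error-free point values and the empirical covariance function of the potential itself.*

(i) *On the geographic grids $\mathcal G_N$, with $N$ in any infinite set, $\hat T_N\to T$ uniformly in $\bar\Omega$ for every $T\in\mathcal D_t$ if and only if $t>1/2$. For $0<t\le1/2$, some $T\in\mathcal D_t$ has solutions which are unbounded in $L^2(\mathbb S)$.*

(ii) *Let the nodes be independent, with a common density which lies between two positive constants and is not almost everywhere constant. Almost every such network has the following property. For $t>1/2$ there is uniform convergence for every $T\in\mathcal D_t$. For each $0<t<1/2$, some $T\in\mathcal D_t$, depending on the network, has solutions which are unbounded in $L^2(\mathbb S)$.*

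The smoothing in the theorem of Sansò and Tscherning thus cannot be dropped for infinitely differentiable potentials, even on the standard grids. On these grids it can be dropped for every full potential with Gevrey decay.

The two topologies which they considered also behave differently. Take $\rho_n=\rho^n$ with $\rho<1$, and the nested geographic grids. Every full $T\in H_K$ is then recovered uniformly, while by Theorem (2.I) a generic one is not recovered even weakly in $H_K$.

We have not decided the endpoint $t=1/2$ in (ii). Nor do we know whether some uniformly distributed network gives uniform convergence for every full $C^\infty$ potential.
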